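# Pilot Experimentation in Cellular MDPs

Claude

*Autonomous unpublished manuscript*

## Lifetime Safety with Minimax Regret for Any Number of Cells

## A Examples

**Recommender Engines.** Suppose that an engine serves $n$ users, each of whom is a cell with $S$ states and $A$ actions. The joint spaces have sizes $|\mathbf S|=S^n$ and $|\mathbf A|=A^n$. For such cellular MDPs, Åslund and Lomuscio (Theorem 2) bound the regret of the shielded algorithm PE-UCRL by $\tilde O(D|\mathbf S|\sqrt{T|\mathbf A|})$ for large $T$, where $D$ is the diameter. With $S=A=3$, this is $\tilde O(D\,3^{3n/2}\sqrt T)$. For known rewards, we obtain a leading term $\tilde O(\sqrt{HT})$ in this example, where $H\le D$ is a span.

**Medical Regulations.** A regulator may demand that at most $m$ patients ever suffer side effects at the same time. It may also demand that everyone except one volunteer faces only a small risk at each step. We meet both demands over an infinite run, with no lower bound on the nonzero transition probabilities.

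**Results.** Let $\kappa:=\min\{n,S\}$. Our algorithm is safe in the above sense (Theorem 1). For any known joint reward, its regret at all times is

$$\tilde O\big(\sqrt{H\kappa SAT}+\Lambda\big),$$

where $\Lambda$ is explicit and does not involve $n$ or $T$ (Theorem 2). Beyond $n=S$, the number of cells therefore enters only through $H$ and logarithms. Unknown rewards with $K$ free values add $\sqrt{KT}$.

The leading term is minimax optimal up to logarithms, even among algorithms that ignore safety (Theorem 3). The dependence of $\Lambda$ on the safety tolerances cannot be removed (Theorem 4).

**Scope.** We worked from the technical appendix of Åslund and Lomuscio, which leaves some definitions to their main text. We state our own assumptions and do not claim that they coincide with theirs. We assume that the initial policy recovers from side effects and that reports arrive at a positive rate. We treat the two kinds of regulation above rather than arbitrary temporal formulae. We do not need monotone rewards. As for PE-UCRL, planning takes place in the joint spaces.

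## B Definitions

**Definition B.1** (Cellular MDP). Each of $n$ cells has $S\ge2$ intracellular states and $A\ge2$ intracellular actions. A *pair* $x=(s,a)$ has an unknown next-state law $p_x$, shared by all cells. The joint law is $P(\cdot\mid\mathbf s,\mathbf a)=\bigotimes_i p_{x_i}$, where $x_i=(s_i,a_i)$.

Rewards lie in $[0,1]$ and have conditional mean $R(\mathbf s,\mathbf a)$. The agent knows $R$ except on $K\ge0$ given disjoint classes of joint state–action pairs, on each of which $R$ is an unknown constant. Known rewards have $K=0$. Entirely unknown rewards have $K=|\mathbf S||\mathbf A|$.

**Definition B.2** (Side Effects). An unknown set of intracellular states is *unsafe*. A pair is *safe* if its state is safe and its next state is almost surely safe. All cells start in safe states. The agent knows an intracellular policy $\pi^{\rm init}$ that uses safe pairs at safe states.

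Before each action, regulators may report the current states of some cells as safe or unsafe. Reports are truthful. A state is *cleared* once it has been reported safe, and a joint state is cleared if all its coordinates are. Let $C_t$ be the cleared set when the $t$th action is chosen.

**Definition B.3** (Regulatory Constraints). Cell 1 is the *pilot*. For $m\in\{1,2,\dots,\infty\}$ and $\varepsilon\in(0,1]$, a run satisfies $\Phi(m,\varepsilon)$ if the following hold at every time.

1. *Cap.* At most $m$ cells are in unsafe states.
2. *Risk.* Given the history, the probability that some cell other than the pilot next moves from a safe to an unsafe state is at most $\varepsilon$.

**Definition B.4** (Span). Fix a safe state $s^\circ$. Let $B$ be any set of pairs at safe states that contains all safe pairs. Consider the cellular MDP in which cells use pairs from $B$ and unsafe states are replaced by $s^\circ$. Let $V_B$ be its optimal $\gamma$-discounted value, extended to $\mathbf S$ by the same replacement. Write $V_*$ when $B$ is exactly the set of safe pairs. With $\operatorname{sp}f:=\max f-\min f$, put

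$$H:=\max\{1,\ \sup\nolimits_{B,\gamma}\operatorname{sp}V_B\}.$$

Let $D$ and $D_\#$ be the diameters of the joint MDP and of one cell, both restricted to safe pairs and taken to be at least 1. In any MDP with rewards in $[0,r]$ and diameter $D$, travelling from $\mathbf s$ to $\mathbf s'$ shows that optimal values satisfy

$$V(\mathbf s)\ge\mathbb E[\gamma^{\text{travel time}}]\,V(\mathbf s')\ge V(\mathbf s')-rD.\tag{B.1}$$

Hence $H\le D$. If $R$ is an average of intracellular rewards in $[0,1]$, then $V_B$ is also an average, and $H\le D_\#$ for every $n$.

**Definition B.5** (Admissibility). The cellular MDP is *admissible* if the following hold for some $\tau\ge1$ and $\rho>0$, which the agent need not know.

1. $H$ and $D_\#$ are finite. It suffices that $D$ is finite.
2. From any state, a cell following $\pi^{\rm init}$ reaches a safe state in expected time at most $\tau$.
3. Given the past and the current joint state, each cell is reported on with probability at least $\rho$.

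Let $g^*$ be the best long-run average reward among policies that almost surely avoid unsafe states. We define $\mathrm{Regret}(T):=\sum_{t\le T}(g^*-R(\mathbf s_t,\mathbf a_t))$. The confidence level is $\delta\in(0,1)$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\log(nSAT(K+1)/\delta)$.

## C Algorithms

**UCRL.** PE-UCRL adds pooled counts, action pruning and a shield to UCRL2 (Jaksch, Ortner, and Auer 2010). We keep these three ideas of Åslund and Lomuscio, and their division of regret into a learning term and an overhead. Their analysis replaces pooled counts by joint counts and gives no finite-time bound on the overhead.

**FOCUS.** Without safety constraints, the tabular minimax rate is the square root of $|\mathbf S||\mathbf A|T$ times the bias span. It is attained by Boone and Zhang (2024) and, with smaller lower-order terms, by FOCUS (Zamir, Zurek, and Chen 2026). This rate is exponential in $n$. Our planner adapts the clipped, discounted value iteration of FOCUS and the monotone bonus of Zhang, Ji, and Du (2021). Lemma 4 follows their style of variance analysis.

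**Factored Methods.** Algorithms for factored MDPs estimate each factor separately, and their bounds grow polynomially with the number of factors (Osband and Van Roy 2014; Xu and Tewari 2020; Talebi, Jonsson, and Maillard 2021). Tian, Qian, and Sra (2020) and Chen et al. (2021) split variances across factors in episodic problems, as we do in Lemma 1(b). Hellinger inequalities like Lemma 1(a) are standard; see Wang et al. (2025) for their use in RL.

**SUCBVI and Phased Release.** Xiong, Du, and Huang (2023) prune unsafe actions in episodic tabular MDPs and bound cumulative violations. Li, Mao, and Bojinov (2023) enlarge a treated population gradually under a risk budget. Our shield applies the latter principle to each pair.

**STAGED UCRL (planner).** For $T=2,4,8,\dots$, *epoch $T$* consists of the steps $T/2\le t<T$. It uses a clipping level $\bar H\ge1$ and

$$\gamma:=1-1/T,\qquad L:=3\log(4nSAT/\delta),\qquad L':=L+\log(K+1),\qquad\omega:=S^2/\kappa.$$

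A pair $(s,a)$ is *experimental* if $a\ne\pi^{\rm init}(s)$. An experimental pair is *pruned* once it has been seen to lead to a state that has been reported unsafe.

Counts of pairs are pooled over cells and time. A step is *doubling* if it brings the count of a pair or reward class to at least $\max\{1,2N\}$, where $N$ was its count at the start of the current phase. A new *phase* starts with each epoch, after each doubling step, and whenever the cleared or pruned set changes.

At the start of a phase, let $N(x)$ and $\hat p_x$ be the count and empirical law of $x$. For unobserved pairs, set $N(x)=1$ and choose $\hat p_x$ arbitrarily. Let $\tilde R=R$ where $R$ is known. On a class with count $N$ and empirical mean $\hat R$, let $\tilde R=\min\{1,\hat R+\sqrt{L'/N}\}$, or $1$ if $N=0$.

For a given $(\mathbf s,\mathbf a)$, put $\hat P:=\bigotimes_i\hat p_{x_i}$. Let $\sigma$ and $\hat\sigma$ denote standard deviations under $P$ and $\hat P$. Define

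$$u:=\sum_i\frac{L}{N(x_i)},\qquad b(V):=\max\{4\hat\sigma(V)\sqrt{\kappa u},\,16\bar H\omega u\},\qquad Q_V:=\tilde R+\gamma\big(\hat PV+b(V)\big).$$

At cleared $\mathbf s$, let $\bar Q_V(\mathbf s):=\min\{T,\max_{\mathbf a}Q_V(\mathbf s,\mathbf a)\}$, where $\mathbf a$ uses only unpruned pairs. Elsewhere let $\bar Q_V(\mathbf s):=T$. Put

$$\mathcal TV:=\min\{\bar Q_V,\ \min\nolimits_{\mathbf s}\bar Q_V(\mathbf s)+\bar H\}.$$

The planner obtains $V$ by applying $\mathcal T$ to the constant function $T$ a total of $\lceil2T\log T\rceil$ times. The *target policy* maximises $Q_V$ over actions that use only unpruned pairs.

**STAGED UCRL (shield).** A cell is *flagged* at step $t$ if it uses an experimental pair and lands outside $C_t$. A step with a flag is an *incident*. The counter $M(x)$ counts uses of $x$ and is reset to zero after any step at which a cell using $x$ is flagged. The periods between resets are the *runs* of $x$.

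When $j-1$ incidents have occurred, put

$$\delta_j:=\frac{\delta}{2j(j+1)},\qquad\ell_j:=\log\frac{SA}{\delta_j},\qquad\varepsilon_j:=\min\{\varepsilon,\delta_j^{1/m}\}.$$

An experimental pair has *weight* $\ell_j/M(x)$, and other pairs have weight zero. An unpruned pair at a cleared state is *pending* if its weight exceeds $\varepsilon_j/2$.

**Algorithm C.1: SHIELD.** Apply the first rule that is applicable. Cells that receive no instruction follow $\pi^{\rm init}$.

1. *Recovery.* If the joint state is not cleared, give no instructions.
2. *Trial.* If a pair at the pilot's state is pending, the pilot uses it.
3. *Navigation.* If another pair is pending, the pilot heads for the set $Y$ of states that are uncleared or have a pending pair.
4. *Roll-out.* Take the longest prefix of cells whose target pairs have total weight at most $\varepsilon_j$. These cells follow the target policy.

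For navigation, let $d(s)$ be the least expected time to reach $Y$ when one may choose at each step an unpruned pair $x$ and any law within $\ell_1$-distance $2\sqrt{SL/N(x)}$ of $\hat p_x$. The pilot takes a minimising action, or follows $\pi^{\rm init}$ if $d(s)=\infty$.

## D Proofs

**Theorem 1** (Safety). *With probability $\ge1-\delta$, STAGED UCRL satisfies $\Phi(m,\varepsilon)$. This holds for every choice of $\bar H$ and does not require admissibility.*

*Proof.* Let $q_t(x):=1-p_x(C_t)$, which is nonincreasing in $t$. Let $n_t(x)$ be the number of cells using an experimental pair $x$ at step $t$. The conditional probability that none of them is flagged is at most $e^{-q_t(x)n_t(x)}$. Hence, starting from the beginning of the $r$th run of $x$, the process

$$\mathbb 1\{\text{no flag of }x\text{ yet}\}\,\exp\Big(\sum\nolimits_t q_t(x)n_t(x)\Big)$$

is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $e^{\ell_r}$ with probability at most $\delta_r/(SA)$. Sum over $x$ and $r$, and note that the current run has $r\le j$. With probability at least $1-\delta/2$,

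$$q_t(x)M(x)\le\ell_j\quad\text{at all times and for all experimental }x.\tag{D.1}$$

Let $F_t$ be the number of flags at step $t$, with conditional mean $\mu_t$. Under (D.1), roll-out steps have $\mu_t\le\varepsilon_j$. At other steps only the pilot can be flagged. Every move from a safe to an unsafe state is flagged, so the risk constraint holds.

Flags are conditionally independent across cells. Conditioning on the flagged cell of least index gives

$$\mathbb P_t(F_t>m)\le\mathbb P_t(F_t\ge1)\,\mu_t^m/m!.$$

Sum this over the steps with a given value of $j$, of which at most one is an incident. The probability that the $j$th incident has both $\mu_t\le\varepsilon_j$ and $F_t>m$ is at most $\varepsilon_j^m\le\delta_j$. So, outside a further event of probability $\delta/2$, no step has more than $m$ flags. Experimental pairs are used only when all cells are safe, and recovery never increases the number of unsafe cells. The cap follows. □

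**Corollary 1.1.** *Assume: The cellular MDP is admissible. Then, over the infinite run, the expected number of incidents is at most $J:=SA+S/\rho$. New side effects occur only in incidents.*

*Proof.* Call a time *fresh* for a state if some cell occupies that state and it has not been reported at an earlier time. Each such time produces a report with probability at least $\rho$. So each state has at most $1/\rho$ fresh times in expectation. An incident at step $t$ either makes $t+1$ fresh or leads to a state already reported unsafe. In the second case a new pair is pruned. □

From here on the cellular MDP is admissible, and we fix an epoch $T$. An event is *likely* if it fails with probability at most $\delta/(16T^2)$. Lemmas 2–5 use twelve likely events and hold on their intersection.

**Definition D.1** (Overhead). A step is an *intervention* unless it is a roll-out step that admits every cell. If the epoch has $I$ interventions, forming $I'$ maximal intervals, its overhead is $oh:=I+\bar HI'$.

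The next lemma adds the squared errors of the cells. This is what allows the pooled data to offset the number of cells.

**Lemma 1** (Products). *Assume: $P=\bigotimes p_i$, $\hat P=\bigotimes\hat p_i$ and $\operatorname{sp}f\le\Delta$. Let $X:=\sum_i\|\sqrt{\hat p_i}-\sqrt{p_i}\|_2^2$, and let $f_i$ be $f$ with all coordinates except $i$ integrated out under $P$. Then:*

*(a) $|(\hat P-P)f|\le2\sigma(f)\sqrt X+\Delta X$ and $|\hat\sigma(f)-\sigma(f)|\le\Delta\sqrt X$.*

*(b) $|(\hat P-P)f-\sum_i(\hat p_i-p_i)f_i|\le3\Delta X$ and $\sum_i\operatorname{Var}_{p_i}f_i\le\sigma^2(f)$.*

*Proof.* Let $\phi=\sqrt P$, $\psi=\sqrt{\hat P}$ and $c_i=\langle\sqrt{\hat p_i},\sqrt{p_i}\rangle\in[0,1]$. Then

$$\|\psi-\phi\|_2^2=2\Big(1-\prod c_i\Big)\le2\sum(1-c_i)=X.$$

Apply the pointwise identity $\hat P-P=2\phi(\psi-\phi)+(\psi-\phi)^2$ to $f-Pf$ and use Cauchy–Schwarz. This gives the first claim of (a). The second follows from $\hat\sigma(f)\le\|\psi(f-Pf)\|_2\le\sigma(f)+\Delta\sqrt X$ and symmetry.

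For (b), let $d_i=(\sqrt{\hat p_i}-\sqrt{p_i})\otimes\bigotimes_{l\ne i}\sqrt{p_l}$ and $\zeta=\psi-\phi-\sum_id_i$. Write $\sqrt{\hat p_i}=c_i\sqrt{p_i}+e_i$. Then $e_i\perp\sqrt{p_i}$ and $\sum\|e_i\|_2^2=\sum(1-c_i^2)\le X$. Expand $\zeta$ into orthogonal terms according to which factors $e_i$ they contain.

- The term with no such factor has coefficient $\prod c_i-1+\sum(1-c_i)\in[0,X/2]$.
- The terms with one factor have total squared norm $\sum_i(1-\prod_{l\ne i}c_l)^2\|e_i\|_2^2\le X^2/2$.
- The total squared norm of the rest is the probability of at least two successes in independent trials with success probabilities $1-c_i^2$. This is at most $X^2/2$.

Thus $\|\zeta\|_2\le\sqrt5X/2$. The difference in (b) is the integral of $f$ against $2\phi\zeta+(\psi-\phi)^2-\sum d_i^2$. This signed measure has total mass zero and $\ell_1$-norm at most $5X$, which proves the first claim. The second holds because the functions $f_i-Pf$ are projections of $f-Pf$ onto orthogonal subspaces of $L^2(P)$. □

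A pair that is only rarely harmful may remain unpruned for a long time. We must therefore compare $V$ with $V_B$, where from now on $B$ is the current set of unpruned pairs at safe states. This set depends on the data. We share the cost of the resulting union bound among all pairs, in the spirit of Zhang et al. (2024).

**Lemma 2** (Confidence). *In every phase of the epoch, $\|\sqrt{\hat p_x}-\sqrt{p_x}\|_2^2\le SL/N(x)$, so that $X\le Su$. Also $0\le\tilde R-R\le2\sqrt{L'/N}$ on each reward class. There are numbers $Z_x\geq1$, common to all phases, with $\sum_xZ_x\le2\kappa SAL$, such that for all $(\mathbf s,\mathbf a)$*

$$|(\hat P-P)V_B|\le\sigma(V_B)\sqrt{2v}+Hv+3HSu,\qquad v:=\sum_i\frac{Z_{x_i}}{N(x_i)}.\tag{D.2}$$

*The same inequality holds for $V_*$ with $v$ replaced by $2\kappa u$.*

*Proof.* Give each pair an independent stream of next states, of which at most $nT$ are used. Bernoulli relative entropy dominates squared Hellinger distance. So Chernoff's bound gives $|\sqrt{\hat p_x(y)}-\sqrt{p_x(y)}|\le\sqrt{L/N}$ after $N$ samples, except with probability $2e^{-L}$. A union bound makes the first claim likely. The reward claim is likely by the Azuma–Hoeffding inequality.

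If $n\ge S$, the remaining claims follow from Lemma 1(a) with $Z_x=2SL$. Suppose that $n<S$. Each ordering of the unsafe pairs at safe states defines, by successive removal, a chain of at most $SA+1$ sets $B$. The realised sets lie in one of these at most $(SA)^{SA}$ chains.

Fix a chain. Let $Z_x$ be the least $z\ge1$ such that

$$|(\hat p_x-p_x)f|\le\sqrt{2z\operatorname{Var}_{p_x}(f)/N}+Hz/N$$

for every sample size $N\le nT$ and every $f=(V_B)_i$ arising from the chain and a joint pair with $x_i=x$. The same inequality is trivial for unobserved pairs. The $Z_x$ are independent. By Bernstein's inequality,

$$\mathbb P(Z_x>z)\le M_0e^{-z},\qquad M_0:=4n^2T(SA)^{n+1},$$

and hence $\mathbb Ee^{Z_x/2}\le2\sqrt{M_0}\le M_0$. The probability that some chain has $\sum_xZ_x>2nSAL$ is therefore at most

$$\big(SA\,M_0e^{-nL}\big)^{SA}\le\delta/(16T^2).$$

For the single function $V_*$, a union bound shows that $z=nL$ works for all pairs, except with probability $SA\,M_0e^{-nL}\le\delta/(16T^2)$. Lemma 1(b) and Cauchy–Schwarz now give both versions of (D.2). □

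The bonus may be too small for optimism with respect to $V_B$. The following approximate optimism will suffice.

**Lemma 3** (Optimism). *Assume: $\bar H\ge2H$. Let $\lambda:=\kappa/(S\bar H)$ and $c:=H+2\lambda HT$. Then, in every phase,*

$$\operatorname{sp}V\le\bar H,\qquad V\le\mathcal TV+1/T,\qquad V\ge V_*,\qquad V\ge V_B-c.$$

*Proof.* We first show that $\hat Pf+b(f)$ is monotone on functions of span at most $\bar H$. This is clear where the second term of $b$ attains the maximum. Where the first does, the partial derivative of that branch in $f(\mathbf s')$ is

$$\hat P(\mathbf s')\Big(1+\frac{4\sqrt{\kappa u}\,(f(\mathbf s')-\hat Pf)}{\hat\sigma(f)}\Big)\ge\hat P(\mathbf s')(1-\kappa/\omega)\ge0.$$

So $\mathcal T$ is monotone on this convex set of functions, which it preserves. Also $\mathcal T(f+a)\le\mathcal Tf+\gamma a$ for constants $a\ge0$. Hence $\mathcal T$ is a $\gamma$-contraction, and the first two claims follow.

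Suppose that $F\le T$, that $\operatorname{sp}F\le\bar H$, and that $F(\mathbf s)\le\max_{\mathbf a}Q_F(\mathbf s,\mathbf a)$ at cleared states. Then $F\le\mathcal TF$, so $F\le V$ by induction. For $F=V_*$ these conditions hold, because safe pairs are never pruned and Lemmas 1(a) and 2 give

$$|(\hat P-P)V_*|\le2\hat\sigma(V_*)\sqrt{\kappa u}+7HSu\le b(V_*).$$

For the last claim, take $f=V_B-\min V_B$ and $F=V_B+\lambda f^2-c$. Since $\lambda H\le1/2$, we have $F\le V_B\le T$, $\operatorname{sp}F\le\bar H$ and $\sigma(F)\le2\sigma(f)$. By Lemma 1(a),

$$(P-\hat P)F\le4\sigma(f)\sqrt{Su}+\bar HSu\le\lambda\sigma^2(f)+5\bar H\omega u.$$

Hence $\hat PF+b(F)\ge PV_B+\lambda(Pf)^2-c$. Choose an action that is optimal for $V_B$ at a cleared state $\mathbf s$. Then $f(\mathbf s)-Pf\le1$, so $(Pf)^2\ge f(\mathbf s)^2-2H$. It follows that

$$Q_F\ge F(\mathbf s)+\frac{c-\lambda f(\mathbf s)^2}{T}-2\lambda H\ge F(\mathbf s).$$

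Therefore $V\ge F\ge V_B-c$. □

**Lemma 4** (Regret). *Assume: $\bar H\ge2H$. Then the regret over any initial segment of the epoch is*

$$\lesssim L\sqrt{H\kappa SAT}+\sqrt{KTL'}+\bar H(\omega SAL^2+KL)+oh.$$

*Proof.* Call a step of the segment *good* if it is neither an intervention nor doubling. This is decided before its transition. All sums over time below are over good steps. A *stretch* is a maximal interval of good steps within a phase. Let $U$ be $L$ plus the numbers of stretches and doubling steps. There are $O((SA+K)L)$ phases, so $U\lesssim(SA+K)L+I'$.

*Step 1: counts.* If the $i$th use of $x$ occurs at a step that is not doubling, then $N(x)\ge i/2$. So the sum of $1/N(x)$ over such uses is at most $2(1+\log nT)\le L$. The same reasoning applies to reward classes. Thus

$$\sum u_t\le SAL^2,\qquad\sum v_t\le2\kappa SAL^2,\qquad\sum(\tilde R_t-R_t)\lesssim\sqrt{KTL'}.\tag{D.3}$$

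*Step 2: martingales.* Let $f_t$ be predictable, constant on stretches and of span at most $\Delta$. Put $\Sigma(f):=\sum\sigma_t^2(f_t)$.

We use the inequality of Freedman (1975). For a martingale with increments bounded by $\Delta$, it bounds by $2e^{-L}$ the probability that its absolute value ever exceeds $\sqrt{2wL}+\Delta L$ while its predictable variation is at most $w$. Take a union over $w=\Delta^2,2\Delta^2,\dots,T\Delta^2$ and telescope within stretches. It is then likely that, for all segments,

$$\Big|\sum\big(f_t(\mathbf s_t)-P_tf_t\big)\Big|\lesssim\sqrt{L\Sigma(f)}+\Delta U.\tag{D.4}$$

Shift $f_t$ into $[0,\Delta]$. Then $\sigma(f^2)\le2\Delta\sigma(f)$ and

$$\sigma^2(f)\le\big(Pf^2-f(\mathbf s)^2\big)+2\Delta\big(f(\mathbf s)-Pf\big)_+.$$

Applying (D.4) to $f^2$ and solving for $\Sigma(f)$ gives

$$\Sigma(f)\lesssim\Delta\sum\big(f_t(\mathbf s_t)-P_tf_t\big)_++\Delta^2U.\tag{D.5}$$

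We use (D.4) for $V_B$ and $V$, and (D.5) for $V_B$ and $W:=V-V_B$. These are four likely events.

*Step 3: variances.* Let $e_t:=\tilde R_t-R_t+b_t(V)+|(\hat P_t-P_t)V|+1/T$ and $\mathcal E:=\sum e_t$. At a good step the state is cleared and the action uses pairs in $B$. Hence

$$V(\mathbf s_t)\le R_t+\gamma P_tV+e_t,\qquad V_B(\mathbf s_t)\ge R_t+\gamma P_tV_B.\tag{D.6}$$

The second inequality gives $V_B(\mathbf s_t)-P_tV_B\ge-1$. So taking positive parts increases the sum of these terms by at most $T$. By (D.4) and (D.5),

$$\Sigma(V_B)\lesssim HT+H^2U.\tag{D.7}$$

Subtract the inequalities in (D.6) and use $W\ge-c$. This gives $W(\mathbf s_t)-P_tW\le e_t+c/T$. By (D.5) and the value of $c$,

$$\Sigma(W)\lesssim\bar H\mathcal E+\kappa HT/S+\bar H^2U.\tag{D.8}$$

*Step 4: errors.* Apply (D.2) to $V_B$, and Lemma 1(a) to $W$ and to $\hat\sigma(V)$. We get

$$b(V)+|(\hat P-P)V|\lesssim\sigma(V_B)\sqrt{\kappa u+v}+\sigma(W)\sqrt{Su}+\bar H\omega u+Hv.$$

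By Cauchy–Schwarz and (D.3),

$$\mathcal E\lesssim\sqrt{KTL'}+L\sqrt{\kappa SA\,\Sigma(V_B)}+L\sqrt{S^2A\,\Sigma(W)}+\bar H\omega SAL^2.$$

Insert (D.7) and (D.8), and absorb $L\sqrt{S^2A\bar H\mathcal E}$ by the AM–GM inequality. Since $\omega\ge S$, the result is

$$\mathcal E\lesssim L\sqrt{H\kappa SAT}+\sqrt{KTL'}+\bar H(\omega SAL^2+U).\tag{D.9}$$

*Step 5: regret.* Averaging the Bellman inequality for $V_*$ along any safe policy gives $g^*\le\max V_*/T$. By Lemma 3, this is at most $(P_tV+H)/T$. So (D.6) yields

$$g^*-R_t\le P_tV-V(\mathbf s_t)+e_t+H/T.$$

Sum this using (D.4), $\Sigma(V)\le2\Sigma(V_B)+2\Sigma(W)$ and (D.7)–(D.9). The sum obeys the bound in (D.9). The other steps contribute at most $I+U$. □

**Lemma 5** (Polylogarithmic Overhead). *Assume: (D.1) holds. Let $\varepsilon_*:=\min\{\varepsilon,(\delta/J^2)^{1/m}\}$. Then*

$$oh\in\tilde O\big((\bar H+D_\#)(J/\varepsilon_*+K)+\tau J+D_\#^2S^2A\big).$$

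*Proof.* The following three events, concerning times up to $T$, are likely.

- Each state has at most $\lceil L/\rho\rceil$ fresh times.
- Each step with $\mu_t\le1$ has at most $L$ flags. Here we use $\mathbb P_t(F_t\ge k)\le1/k!\le e^{-k}$ for $k\ge6$.
- Each cell that becomes unsafe is safe again within $\lceil e\tau\rceil\lceil L\rceil$ steps. Here we apply Markov's inequality repeatedly.

As in Corollary 1.1, there are then at most $2JL$ incidents. Hence there are $\tilde O(J)$ runs in total. Moreover, $\ell_j\le L$ and $\varepsilon_j\ge\varepsilon_*/(36L^2)$. We count each kind of intervention.

*Recovery.* A recovery step either is fresh or has an unsafe cell. Every maximal interval with an unsafe cell follows an incident. So there are $\tilde O(\tau J)$ recovery steps, in $\tilde O(J)$ intervals.

*Trials.* A run contains at most $\max_j\lceil2\ell_j/\varepsilon_j\rceil$ trials. The total is $\tilde O(J/\varepsilon_*)$.

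*Roll-out.* No pair is pending, so a roll-out intervention admits total weight greater than $\varepsilon_j/2$. Each experimental pair it uses has $n_t(x)/M(x)\le1$. Summing over these pairs,

$$\sum_x\log\Big(1+\frac{n_t(x)}{M(x)}\Big)\ge\frac{\varepsilon_j}{4\ell_j}.$$

Within one run, these logarithms sum to at most $\log(nT)$ by telescoping. So there are $\tilde O(J/\varepsilon_*)$ such interventions.

*Navigation.* Let $T'$ be the number of navigation steps in the epoch that are not doubling. Split them into maximal intervals on which the phase and $Y$ are constant. An interval can end only at a trial, a recovery interval, an incident, a doubling step or a change of phase. So the number $U'$ of intervals is $\tilde O(J/\varepsilon_*+K)$.

By Lemma 2, the true laws are allowed in the definition of $d$. The set $Y$ contains a safe state, and all states outside $Y$ are safe. Hence $0\le d\le D_\#$. The Bellman equation for $d$ gives, for the pilot's pair $x=(s,a)$,

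$$1\le d(s)-p_xd+2D_\#\sqrt{SL/N(x)}.$$

Sum over the $T'$ steps and telescope. Apply the count bound from Step 1 of Lemma 4, and the Azuma–Hoeffding inequality with a union over $T'\le T$. The latter is the last likely event. We get

$$T'\lesssim D_\#U'+D_\#L\sqrt{S^2AT'},\qquad\text{so}\qquad T'\lesssim D_\#U'+D_\#^2S^2AL^2.$$

Adding the four kinds and the doubling steps bounds $I$. It also gives $I'\in\tilde O(J/\varepsilon_*+K)$. □

**Theorem 2** (Convergence). *Assume: The cellular MDP is admissible and $\bar H\ge2H$ is constant. Then, with probability $\ge1-\delta$, for all $T\ge1$,*

$$\mathrm{Regret}(T)\in\tilde O\Big(\sqrt{H\min\{n,S\}SAT}+\sqrt{KT}+\Lambda\Big),$$

*where*

$$\Lambda:=\bar HS^3A/\kappa+(\bar H+D_\#)(J/\varepsilon_*+K)+\tau J+D_\#^2S^2A.$$

*If no bound on $H$ is known, use $\bar H=T^{1/3}$ in epoch $T$. Then the same bound holds with $\bar H=T^{1/3}$ and an additional term $H^3$. In particular, the regret is $\tilde O(\sqrt{H\kappa SAT}+\sqrt{KT})$ once $T$ exceeds a fixed polynomial in $S,A,K,H,D_\#,\tau,1/\rho$ and $1/\varepsilon_*$.*

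*Proof.* The likely events of all epochs hold except with probability $\sum_{i\ge1}12\delta/(16\cdot4^i)=\delta/4$. Event (D.1) fails with probability at most $\delta/2$. Sum Lemmas 4 and 5 over the logarithmically many epochs that have begun by time $T$. With the growing clipping level, the epochs with $\bar H<2H$ contain at most $8H^3$ steps. □

We have $H\le D$, $\kappa SA\le|\mathbf S||\mathbf A|$ and $K\le|\mathbf S||\mathbf A|$. So, even for entirely unknown rewards, the leading term improves on that of PE-UCRL by a factor of order at least $\sqrt{D|\mathbf S|}$, up to logarithms.

## E Environments

The first two variants share the following structure. Fix $S,A\ge8$ and $H_0\ge1$. Put

$$\beta=1/H_0,\qquad S'=\lfloor S/4\rfloor,\qquad r=\lfloor\log_2(A-3)\rfloor,\qquad A'=2^r.$$

All states are safe and always reported. Among them are $S'$ *contexts*, two *bit* states $\pm1$, and $2k$ *outcomes* $(j,o)$ with $j\le k\le S'$ and $o=\pm1$.

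Number the states modulo $S$. One action is *stay*, which is also $\pi^{\rm init}$. Two actions move $s$ to $2s$ and to $2s+1$, respectively, with probability $\beta$. There are $A'\ge4$ *work* actions. For an array $\theta$ with entries in $\{-1,0,1\}$ and a small $\eta>0$, they act as follows.

- Work action $a$ moves context $c$ to outcome $(j,o)$ with probability $\beta(1+\eta o\theta_{c,a,j})/(16k)$.
- Every work action moves an outcome to a uniformly random context with probability $\beta/8$.
- At bit states, two work actions *push* the cell to $+1$ and to $-1$, respectively, with probability $\beta$. A third *flips* it with probability $\beta/(8r)$.

In all remaining cases the cell does not move. Any state can be reached by $\lceil\log_2S\rceil$ successful moves of the form $s\mapsto2s$ or $2s+1$, and cells can wait for one another. So $D\le D_0$ for some $D_0\in O(H_0\log S\log2n)$ that does not depend on $\theta$.

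**Selector variant.** Suppose that $n\ge2+2\log_2A$, and let $k=\min\{\lfloor n/2\rfloor,S'\}\geq\kappa/8$. Cell 1 is the *worker*, $k$ cells are *selectors* and $r$ cells form an *address*. A joint state–action pair is *regular* if:

- the selectors are at bit states and push;
- the address cells are at bit states and flip;
- the worker is at a context or outcome and takes the work action that the address encodes;
- all other cells stay.

Let $z_j$ be the bit of selector $j$, or $0$ if it is not at a bit state.

**Single-worker variant.** Here $n$ is arbitrary, $k=1$ and $z_1:=1$. A joint pair is regular if the worker takes any work action at a context or outcome, and all other cells stay.

**Rewards.** In both variants the initial state admits a regular action. Let $h(\mathbf s)=H_0oz_j/16$ if the worker is at $(j,o)$, and $h(\mathbf s)=0$ otherwise. With $P_0$ the joint law for $\theta=0$ and $\nu=1/(4D_0)$, the reward is the known, deterministic function

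$$R:=\tfrac12+h-P_0h-\nu\,\mathbb 1\{\text{irregular}\}.$$

The function $h$ changes with probability at most $2\beta$, and by at most $H_0/8$. So $R\in[0,1]$. Let $\bar z_j$ be the expected next value of $z_j$. When the worker takes work action $a$ at context $c$, independence of the cells gives

$$\Gamma:=(P_\theta-P_0)h=\frac{\eta}{128k}\sum_j\theta_{c,a,j}\bar z_j.\tag{E.1}$$

Otherwise $\Gamma=0$.

The optimal discounted value equals $h$ plus the optimal value for the reward

$$\tfrac12-\nu\mathbb 1\{\text{irregular}\}+\Gamma-(1-\gamma)P_\theta h.$$

The last term changes values by at most $H_0/16$. By (B.1), the span is at most $H_0/4+D_0(\nu+\eta)$. Hence $H\le H_0$ whenever $\eta\le\nu$.

**Roll-out variant.** This separate environment has one safe and one unsafe state, both always reported, and two actions. At the safe state, action 1 leads to the unsafe state with unknown probability $p$. All other moves lead to the safe state, and $\pi^{\rm init}$ is action 0. The reward is the fraction of cells taking action 1.

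## F Additional Results

**Theorem 3** (Optimality). *Assume: $n\ge1$, $S,A\ge8$, $H_0\ge1$, and $T$ is sufficiently large in terms of these. Then, for every agent, there is an admissible cellular MDP with known rewards, no unsafe states, $H\le H_0$ and $D\in O(H_0\log S\log2n)$ in which*

$$\mathbb E\,\mathrm{Regret}(T)\gtrsim\sqrt{H_0\kappa SAT/\log A}.$$

*If $n\ge2+2\log_2A$, the factor $\log A$ can be omitted.*

*Proof.* Use the selector variant if $n\ge2+2\log_2A$, and the single-worker variant otherwise. Put $\eta=\sqrt{kS'A'H_0/T}$. It suffices to prove a lower bound of $\eta T/1024-O(1)$. In this proof, $O(\cdot)$ may depend on $n,S,A,H_0$, but not on $T$, $\theta$ or the agent.

*Step 1: visits.* Let $\xi$ be the worker's state with all outcomes identified, together with the address if there is one. Under regular actions, $\xi$ follows a fixed irreducible chain $\Pi$, which moves with probability at most $\beta/4$. Each value of $\xi$ with the worker at a context has the same stationary mass $\mu$. It is $1/(2S'A')$ in the selector variant and $1/(2S')$ in the other.

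Let $I$ now count irregular steps, let $N_\xi$ count regular steps at $\xi$, and let $\mu_\xi$ be the stationary mass of $\xi$. Solve $f-\Pi f=\mathbb 1_\xi-\mu_\xi$ and sum over regular steps. The result is a martingale with bounded increments plus $O(1+I)$. Hence

$$\mathbb E|N_\xi-\mu_\xi T|=O(\sqrt T+\mathbb EI).\tag{F.1}$$

Telescoping $h$ shows that the expected total reward is $T/2-\nu\mathbb EI+\mathbb E\sum_t\Gamma_t+O(1)$.

*Step 2: errors.* In the selector variant, regard $\theta_j$ as a function of $\xi$ that vanishes at outcomes. Put

$$w_j=\beta\sum_{l\ge0}(1-\beta)^l\Pi^l\theta_j,\qquad\psi_j=\frac{1-\beta}{\beta}z_jw_j(\xi).$$

Then $w_j=\beta\theta_j+(1-\beta)\Pi w_j$. A push towards $y_j$ gives $\bar z_j=(1-\beta)z_j+\beta y_j$. So, at a regular step,

$$\theta_j\bar z_j+P_\theta\psi_j-\psi_j=y_jw_j(\xi).$$

During the geometric time that defines $w_j$, the chain moves with probability at most $1/4$. So $\theta_j(\xi)w_j(\xi)\ge1/2$ whenever $\theta_j(\xi)\ne0$. Call a regular push with $y_j=-\theta_j(\xi)$ an *error*. It lowers $y_jw_j$ by at least 1 from the value $|w_j|$, which the policy $y_j=\operatorname{sign}w_j$ attains.

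In the single-worker variant, let each row $\theta_{c,\cdot,1}$ be zero or a standard basis vector. An error is a regular step at a context with a nonzero row that does not use the marked action.

In both variants, compare with the regular policy that always makes the best choice just described. By (E.1), (F.1) and $\eta=O(T^{-1/2})$, for large $T$,

$$\mathbb E\,\mathrm{Regret}(T)\ge\frac\nu2\mathbb EI+\frac{\eta}{128k}\mathbb E[\text{errors}]-O(1).\tag{F.2}$$

If $\mathbb EI>2\eta T/\nu$ for some $\theta$, we are done. So assume that $\mathbb EI=O(\sqrt T)$ for all $\theta$.

*Step 3: information.* In the selector variant, a *block* is an entry $(c,a,j)$ of $\theta$, and its alternatives are the two signs. In the other variant, a block is a row, and its alternatives are the $A'$ basis vectors. Draw the blocks independently and uniformly from their alternatives.

Fix one block, with its associated value $\xi$, and condition on the others. Let $\mathbb P_y$ be the law of the history under alternative $y$, and $\mathbb P_0$ the law when the block is zero. Each use of the affected pair contributes

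$$-\frac{\beta}{16k}\log(1-\eta^2)\le\frac{\beta\eta^2}{8k}$$

to $\mathrm{KL}(\mathbb P_0\|\mathbb P_y)$. Irregular steps supply at most $nI$ uses. So, by (F.1), the expected number of uses under $\mathbb P_0$, averaged over $y$, is at most $T/(S'A')$ for large $T$. The average divergence is thus at most $1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Let $Y_y$ count the regular steps at $\xi$ whose choice for this block is $y$, truncated at $\mu T$. There are at least two alternatives, so the average of $\mathbb E_0Y_y$ is at most $\mu T/2+O(\sqrt T)$. Hence the average of $\mathbb E_yY_y$ is at most $3\mu T/4+O(\sqrt T)$.

Under alternative $y$, the block has at least $\mu T-Y_y-|N_\xi-\mu T|$ errors. On average it therefore has at least $\mu T/4-O(\sqrt T)$. There are $k/(2\mu)$ blocks, so some $\theta$ has at least $kT/8-O(\sqrt T)$ expected errors. Insert this in (F.2). □

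Theorem 2 with $\delta=1/T$ and $m\ge3$ gives a matching bound in expectation. For known rewards and large $T$, the minimax regret is therefore $\tilde\Theta(\sqrt{H\min\{n,S\}SAT})$.

**Theorem 4** (Unavoidable Overhead). *Assume: In the roll-out variant, an agent satisfies $\Phi(m,\varepsilon)$ with probability $\ge1-\delta$ for every $p$. Let $\mathcal R$ be its expected regret over the infinite run when $p=0$. Then:*

*(a) If $\varepsilon\le1/20$ and $\delta\le1/4$, then $\mathcal R\ge\log_2(\varepsilon n)/(60\varepsilon)$.*

*(b) If $t_0$ is a positive integer with $t_0<\delta^{-1/m}/(128m)$ and $n\ge2mt_0$, then $\mathcal R\ge(t_0-1)/2$.*

*Proof.* Fix the agent's random seed. Until the first side effect, it behaves as it does for $p=0$. Let $n_t$ be the number of cells that then take action 1 at step $t$. For $p=0$, this step has regret $1-n_t/n$. We may assume that $\sum_tn_t=\infty$ almost surely, since otherwise $\mathcal R=\infty$.

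(a) Take $N\in\{n,n/2,n/4,\dots\}$ with $N\ge1/\varepsilon$. Suppose that some step has at most $N$ earlier uses of action 1 and $n_t>5\varepsilon N$. For $p=1/(2N)$, this step is reached without side effects with probability at least $1/2$. Its risk outside the pilot is then at least $1-e^{-2\varepsilon}>\varepsilon$. So such seeds have probability at most $2\delta\le1/2$.

For every other seed, at least $1/(10\varepsilon)-1\ge1/(20\varepsilon)$ steps begin with a number of earlier uses in $(N/2,N]$. Each has regret at least $3/4$. Sum over the at least $\log_2(\varepsilon n)$ values of $N$.

(b) Suppose that, with probability at least $1/2$, action 1 is used at least $n$ times in the first $t_0$ steps. For such a seed, truncate the $n_t$ so that they sum to $n$. Steps with $n_t>m$ account for at least $n/2$ uses.

Take $p=1/n$. Consider the disjoint events that there is no side effect before step $t$ and exactly $m+1$ among its $n_t$ uses. Each violates the cap. By $\binom ab\ge(a/b)^b$ and convexity, their total probability is at least

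$$\frac14\sum_t\binom{n_t}{m+1}n^{-(m+1)}\ge\frac{t_0}{4}\big(2t_0(m+1)\big)^{-(m+1)}.$$

Hence $\delta\ge t_0^{-m}(2m+2)^{-(m+1)}/8$, which contradicts the choice of $t_0$. So, with probability greater than $1/2$, the first $t_0$ steps earn total reward below 1. □

We do not claim that the other factors in $\Lambda$ are optimal.

## References

Åslund, C. H.; and Lomuscio, A. Pilot Experimentation for Safe Exploration and Side-Effects Avoidance: Technical Appendix.

Boone, V.; and Zhang, Z. 2024. Achieving Tractable Minimax Optimal Regret in Average Reward MDPs. In *NeurIPS*.

Chen, X.; Hu, J.; Li, L.; and Wang, L. 2021. Efficient Reinforcement Learning in Factored MDPs with Application to Constrained RL. In *ICLR*. arXiv:2008.13319.

Freedman, D. A. 1975. On Tail Probabilities for Martingales. *Ann. Probab.*, 3(1): 100–118.

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal Regret Bounds for Reinforcement Learning. *J. Mach. Learn. Res.*, 11: 1563–1600.

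Li, Y.; Mao, J.; and Bojinov, I. 2023. Balancing Risk and Reward: An Automated Phased Release Strategy. arXiv:2305.09626.

Osband, I.; and Van Roy, B. 2014. Near-optimal Reinforcement Learning in Factored MDPs. arXiv:1403.3741.

Talebi, M. S.; Jonsson, A.; and Maillard, O.-A. 2021. Improved Exploration in Factored Average-Reward MDPs. In *AISTATS*. arXiv:2009.04575.

Tian, Y.; Qian, J.; and Sra, S. 2020. Towards Minimax Optimal Reinforcement Learning in Factored Markov Decision Processes. arXiv:2006.13405.

Wang, Z.; Zhou, D.; Lui, J. C. S.; and Sun, W. 2025. Model-based RL as a Minimalist Approach to Horizon-Free and Second-Order Bounds. In *ICLR*.

Xiong, N.; Du, Y.; and Huang, L. 2023. Provably Safe Reinforcement Learning with Step-wise Violation Constraints. arXiv:2302.06064.

Xu, Z.; and Tewari, A. 2020. Reinforcement Learning in Factored MDPs: Oracle-Efficient Algorithms and Tighter Regret Bounds for the Non-Episodic Setting. arXiv:2002.02302.

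Zamir, G.; Zurek, M.; and Chen, Y. 2026. Optimal Variance-Dependent Regret Bounds for Infinite-Horizon MDPs. arXiv:2603.23926.

Zhang, Z.; Chen, Y.; Lee, J. D.; and Du, S. S. 2024. Settling the Sample Complexity of Online Reinforcement Learning. In *COLT*.

Zhang, Z.; Ji, X.; and Du, S. S. 2021. Is Reinforcement Learning More Difficult Than Bandits? A Near-optimal Algorithm Escaping the Curse of Horizon. In *COLT*.
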